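# The Optimal Number of Data Augmentations in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-supervised learning (SSL), the augmentations determine which representation is learned. Feigin, Fleissner and Ghoshdastidar showed that one feature-space augmentation makes a least-norm kernel model learn any target, and asked when a neural network reaches the target rather than another minimum. We answer this question for overparameterized networks and arbitrary input-space augmentations, under VICReg, Barlow Twins and the Spectral Contrastive Loss. For every $d$-dimensional subgaussian target and $n\ge d^7$ samples, the number of augmentations needed to bring all minimizers within a fixed error of the target is $\Theta(1+d/\log n)$. For Gaussian targets we find the exact exponent: the best error with $k$ augmentations is $n^{-(1+o(1))k/d}$ whenever $2\le k=o(d)$ and $d=n^{o(1)}$. The case $k=1$ is different. Above a constant dimension, one augmentation leaves a constant error however much data is available, while two achieve vanishing error.

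## 1 Introduction

Joint embedding methods train an encoder to agree on augmented views of the same input (Chen et al., 2020; Zbontar et al., 2021; Bardes et al., 2022). In each new domain the augmentations have to be designed, so it is important to know how many are needed. Experiments suggest that the answer depends on the amount of data. Moutakanni et al. (2024) find that most of the usual pipeline can be removed on large datasets, and Agrawal et al. (2023) find that additional views can compensate for a smaller dataset.

Feigin et al. (2024) proposed to study such questions by fixing a target representation $f^*$ and solving for the augmentations. For least-norm kernel models, they prove that the identity and one linear map in feature space recover any target. This map need not come from a transformation of the inputs, and their algorithm approximates it by solving a pre-image problem. For neural networks they show that the target is one of the global minimizers, and they leave open when the other minima can be excluded.

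A network that can fit arbitrary values on its training views excludes no minimum by itself. The augmentations must then specify the entire representation. We therefore ask: *How many input-space augmentations are needed so that every minimizer recovers a given target, and how does this number depend on the amount of data?*

**Contributions.** We state our results in Section 4, turn the constructions into input-space maps in Section 5, and discuss consequences and limitations in Section 6. The identity is always available and is not counted.

- We prove that $\Theta(1+d/\log n)$ augmentations are necessary and sufficient for a fixed accuracy. Both bounds hold for each individual subgaussian target (Theorem 4.2).
- We determine the exact trade-off for Gaussian targets. To first order, the optimal error $\varepsilon$ satisfies $k\log n=d\log(1/\varepsilon)$. The same error is achievable for all subgaussian targets with independent coordinates (Theorems 4.4 and 4.5).
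- We prove that more data cannot make one augmentation sufficient. In the large-sample limit, the required number is exactly two (Theorem 4.6 and Corollary 4.7).

## 2 Related Work

**Theory of Self-Supervised Learning.** Minimizers of common losses span the leading eigenfunctions of an augmentation graph (HaoChen et al., 2021; Balestriero and LeCun, 2022; Cabannes et al., 2023; Zhai et al., 2025). Identifiability results show that suitable continuous distributions of positive pairs recover latent variables (Zimmermann et al., 2021; Klindt et al., 2026). These works take the augmentations as given. We use the spectral description and optimize over all graphs that $k$ maps can generate.

**The Impact of the Function Class.** The closest work is Feigin et al. (2024), from which we take the inverse problem and the goal of affine recovery on the training data. Saunshi et al. (2022) show that expressive classes have poor minimizers when the views of different inputs are disjoint. Our lower bounds allow arbitrary overlaps, chosen with full knowledge of the target.

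**The Number of Augmentations.** Agrawal et al. (2023) use additional views to estimate a given augmentation kernel more accurately. Tahmasebi et al. (2026) determine how many elements of a given group are needed to attain invariant statistical rates. To our knowledge, no earlier result determines the number of augmentations needed to specify a representation.

**Mathematical Tools.** Our counting and quantization arguments follow rate–distortion theory (Shannon, 1959; Gray and Neuhoff, 1998). The general construction uses the comparison theorem of van Handel (2025), which builds on work of Talagrand and of J. Liu. It also uses the classical fact that noise damps nonlinear functions faster than linear ones, which underlies Klindt et al. (2026). For one augmentation we adapt a nodal domain argument of Gladwell and Zhu (2002).

## 3 Preliminaries

### 3.1 Problem Statement and Approach

**Data and Augmentations.** The data $x_1,\dots,x_n$ are independent samples from an atomless distribution on $\mathcal X\subseteq\mathbb R^m$. The target is $f^*:\mathcal X\to\mathbb R^d$. We write $z_i=f^*(x_i)$, and $z$ for a generic copy. An augmentation is any map $\mathcal X\to\mathcal X$. It may depend on the target and on the whole dataset. Given $k\ge1$ augmentations, training samples uniformly from the list $T_0=\mathrm{id},T_1,\dots,T_k$. The set of views is $\mathcal V=\{T_jx_i\}_{i,j}$.

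**Assumptions.** We use two conditions.

**Condition 3.1.** The function class can interpolate arbitrary values in $\mathbb R^d$ at any $(k+1)n$ distinct inputs.

A two-layer ReLU network with $(k+1)n$ hidden units has this property (Zhang et al., 2017). Under Condition 3.1, training minimizes over all functions $f:\mathcal V\to\mathbb R^d$.

**Condition 3.2.** The target satisfies $\mathbb Ez=0$, $\mathbb Ezz^\top=I_d$, and $\mathbb Ee^{\theta^\top z}\le e^{K^2|\theta|^2/2}$ for all $\theta\in\mathbb R^d$.

The first two requirements are a normalization, and they force $K\ge1$. After whitening, every bounded target with nonsingular covariance satisfies the condition for some $K$. Gaussian targets and uniform targets on the sphere or cube satisfy it with $K$ independent of $d$. For unit vectors $\theta$, the condition implies
$$\mathbb P(|\theta^\top z|>t)\le2e^{-t^2/2K^2},\qquad \mathbb E(\theta^\top z)^{2q}\le2^{q+1}q!\,K^{2q}.\tag{1}$$

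**Problem Statement.** We measure the relative error of the best linear probe:
$$\operatorname{err}(f)^2=\min_{W,\,w_0}\ \frac{\sum_i|z_i-Wf(x_i)-w_0|^2}{\sum_i|z_i|^2}\in[0,1].$$

**Definition 3.3 (Optimal Error and Number of Augmentations).** For a given loss, let
$$\varepsilon_k=\min_{T_1,\dots,T_k}\ \sup_{f\text{ a minimizer}}\operatorname{err}(f),\qquad k^*(\varepsilon)=\min\{k\ge1:\varepsilon_k\le\varepsilon\}.$$

**Codes.** We build augmentations from codes. A *code of length $k$* is a random word $(a_1,\dots,a_k)$ over a finite alphabet $\mathcal A$, jointly distributed with $z$. Each letter will be a point of the input space, and $T_j$ will send a sample to the $j$-th letter of its word.

**Additional Notation.** Limits are taken as $n\to\infty$, and the target may depend on $n$. Throughout, $d\le n^{1/7}$. "With high probability" means with probability tending to one. We write $\|\cdot\|$ for the norm of an operator and $C$ for absolute constants.

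### 3.2 Non-Contrastive and Contrastive Loss Functions

Let $v=T_jx_i$ and $v'=T_{j'}x_i$, where $i,j,j'$ are independent and uniform. Put $\Sigma=\operatorname{cov}f(v)$ and $\mathcal C=\operatorname{cov}(f(v),f(v'))$. Conditioning on $j\ne j'$ gives the cross-covariance $\mathcal C_{\ne}=((k+1)\mathcal C-\Sigma)/k$. We use the usual quadratic forms of the losses, with centered moments pooled over all views.

**VICReg.** For $0<\beta\le1$, let $\mathcal L_{\rm VIC}=\beta\,\mathbb E|f(v)-f(v')|^2+\|\Sigma-I\|_F^2$.

**Barlow Twins.** Let $\mathcal L_{\rm BT}=\|\mathcal C_{\ne}-I\|_F^2$. This loss does not control the scale of the outputs. By a minimizer we mean a global minimizer with least $\operatorname{tr}\Sigma$.

**Spectral Contrastive Loss.** Let $\mathcal L_{\rm SCL}=-2\operatorname{tr}\mathcal C+\|\Sigma\|_F^2$.

Let $\nu$ be the law of $v$, and define $P$ on $L^2(\nu)$ by $\langle g,Ph\rangle=\mathbb E\,g(v)h(v')$. Its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. A *leading space* is a space that contains the constants and is spanned by orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_{d+1}$. We need the following version of the standard spectral description.

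**Lemma 3.4.** For each of the three losses:

(a) Every leading space contains the coordinates of some minimizer.

(b) If $f$ is a minimizer, every eigenfunction of $P$ with eigenvalue greater than $\max\{\lambda_{d+2},1/(k+1)\}$ is an affine function of $f$.

## 4 Main Results

All results hold for each of the three losses under Conditions 3.1 and 3.2. The proofs are in the appendix.

A code must do more than describe $z$. The loss learns the features on which the letters of a word agree most, and these can be nonlinear functions of $z$. To make the linear functions dominate, we first couple $z$ to a Gaussian vector. Corollary 1.2 of van Handel (2025) gives a universal constant $c_0$ with the following property: every centered $z$ obeying the tail bound in (1) can be coupled with $G\sim\mathcal N(0,I_d)$ so that
$$\mathbb E[G\mid z]=z/\kappa,\qquad\kappa=c_0K.\tag{2}$$
Since $z$ has identity covariance, Jensen's inequality gives $\kappa\ge1$.

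**Definition 4.1 (Sign Code).** Fix $\tau\in(0,1)$ and integers $b,L$. Let $\psi(g)$ be $\tau g$ clipped to $[-1,1]$. Given $(z,G)$, draw $s\in\{\pm1\}^d$ with independent coordinates of means $\psi(G_l)$. Let $s^1,\dots,s^L$ be copies of $s$ that are conditionally independent given $z$. Partition $[d]$ into $J=\lceil d/b\rceil$ blocks $B_j$ of size at most $b$. The word consists of the $LJ$ letters $(j,s^t_{B_j})$.

Each view is thus a small crop of a noisy binary encoding of the target. Crops of order $\log n$ bits are optimal up to a constant factor.

**Theorem 4.2 (Number of Augmentations).** Fix $K$ and $\varepsilon\in(0,1)$. With high probability,
$$\frac{1-\varepsilon^2}{5K^2}\cdot\frac d{\log n}\ \le\ k^*(\varepsilon)\ \le\ \frac{CK^4}{\varepsilon^4}\Big(1+\frac d{\log n}\Big).$$

For the exact trade-off, the letters must carry almost no redundant information. If they are independent, however, the loss cannot distinguish the target from other functions of a letter. We break this tie with a small fraction of the samples.

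**Definition 4.3 (Planted Block Code).** Let $y_1,\dots,y_J$ be pairwise independent, finitely valued random variables, jointly distributed with $z$, with laws $q_j$. Let $u_j(y_j)$ be centered vectors with identity covariance and $|u_j|^2\le1/\omega$. Put $k=\max\{J,2\}$. Using an independent coin, form the word as follows.

- With probability $1-\eta$, list each letter $(j,y_j)$ exactly $k/J$ times.
- With probability $\eta$, ignore $z$, choose $j$ uniformly, and list $k$ letters from block $j$. The first two have joint law $q_j(y)q_j(y')\big(1+\omega\,u_j(y)^\top u_j(y')\big)$. The others are drawn independently from $q_j$.

**Theorem 4.4 (Targets with Independent Blocks).** Let $d$, $K$ and $1/\varepsilon$ be $n^{o(1)}$, with $\varepsilon<1$. Suppose that the coordinates of $z$ split into $J\ge1$ pairwise independent blocks of size at most $b$, and that
$$b\log(1/\varepsilon)\le(1-c)\log n$$
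for a fixed $c\in(0,1)$. Then $\varepsilon_{\max\{J,2\}}\le\varepsilon$ with high probability.

For $J=1$ the theorem makes no independence assumption. For Gaussian targets, no choice of augmentations improves its exponent.

**Theorem 4.5 (Exact Trade-off).** Let $z\sim\mathcal N(0,I_d)$, $d=n^{o(1)}$ and $2\le k=o(d)$. Then
$$\frac{d\,\log(1/\varepsilon_k)}{k\,\log n}\longrightarrow1\quad\text{in probability.}$$

*Remark.* The lower bounds in Theorems 4.2 and 4.5 do not use the form of the loss. They hold whenever the loss attains its minimum and depends only on the embeddings of uniformly sampled views. This includes InfoNCE with normalized outputs and the original VICReg loss, at any batch size for which the minimum is attained.

Extrapolating Theorem 4.5 would give error $n^{-1/d}$ for one augmentation. In fact the error does not tend to zero.

**Theorem 4.6 (One Augmentation Is Not Enough).** For every $K$ there are $d_0(K)$ and $c(K)>0$ such that, if $d\ge d_0(K)$, then $\varepsilon_1\ge c(K)$ with high probability.

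**Corollary 4.7 (Large-Sample Limit).** For every fixed target, $\varepsilon_2\to0$ in probability. If $d\ge d_0(K)$, then for every fixed $\varepsilon\in(0,c(K))$ we have $k^*(\varepsilon)=2$ with high probability.

## 5 Algorithm

Algorithm 1 converts a code into augmentations.

> **Algorithm 1: Augmentations from a code**
>
> **Input:** data $x_1,\dots,x_n$, target $f^*$, a code of length $k$.
>
> 1. Choose distinct points $v_a\in\mathcal X\setminus\{x_1,\dots,x_n\}$, one for each letter $a$.
> 2. Independently for each $i$, draw a word $(a_{i1},\dots,a_{ik})$ conditionally on $z=f^*(x_i)$.
> 3. Return the maps $T_j(x_i)=v_{a_{ij}}$, extended arbitrarily to $\mathcal X$.

**Input-Space Views.** The words are drawn once, so the resulting maps are deterministic. Any distinct inputs can serve as the $v_a$, and no pre-image problem arises.

**Finite Samples.** Let $w_a>0$ be the expected number of occurrences of $a$ in the word. For $h:\mathcal A\to\mathbb R$, put
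$$Sh=\sum_{j=1}^kh(a_j),\qquad\|h\|_w^2=\sum_aw_ah(a)^2.$$
Let $H$ be the self-adjoint operator with $\langle h,Hh\rangle_w=\mathbb E(Sh)^2$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$, padded with zeros. By Cauchy–Schwarz, $\mu_1=k$, attained by the constants.

The code has *gap* $\gamma>0$ and *distortion* $e\le1$ if, for some $r\le d+1$,

- $\mu_r-\mu_{r+1}\ge\gamma$, and
- the span of the top $r$ eigenfunctions contains $h_1,\dots,h_d$ with $\sum_l\mathbb E(z_l-Sh_l)^2\le e^2d$.

**Proposition 5.1 (From Codes to Augmentations).** For such a code, let $w=\min_aw_a$, and suppose that
$$\Delta:=\frac{k^4\log n}{nw\gamma^3}+\frac{K^4}n\to0.$$
Then Algorithm 1 gives $\sup_f\operatorname{err}(f)^2\le e^2+O_{\mathbb P}(\sqrt\Delta)$, where the supremum is over all minimizers. In particular, the same bound holds for $\varepsilon_k^2$.

## 6 Discussion

**Data and Augmentations.** An interpolating network is constrained only by which views coincide. One augmentation can therefore convey about $\log n$ nats per sample. Describing a Gaussian target to accuracy $\varepsilon$ takes $d\log(1/\varepsilon)$ nats per sample. Theorem 4.5 shows that the standard losses can use all of the available information, to first order. In its regime, doubling the number of augmentations has the same effect as squaring the dataset size.

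**The Role of the Second Augmentation.** With one augmentation, the graph of views has no more edges than vertices. Its leading eigenfunctions can then be chosen to occupy only $O(d^2)$ orthants, which is too few to represent a subgaussian target. A second augmentation removes this obstruction.

**The Impact of Architecture.** Theorem 4.6 applies to every input-space version of the augmentation of Feigin et al. (2024). If an overparameterized network recovers a high-dimensional subgaussian target from one augmentation, or from $o(d/\log n)$ augmentations, then something other than the loss has selected the solution. In their theorems, the kernel and the least-norm rule provide such a selection.

**Limitations.** As in Feigin et al. (2024), the augmentations are built from the target, and general targets are recovered on the training data. Our results describe what augmentations can specify. They do not address how to discover a good target or what gradient descent finds. The coupling (2) need not be efficiently computable. The optimal dependence on $K$ and $\varepsilon$ in Theorem 4.2 remains open.

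## A Proof of Statements in Section 3.2

*Proof of Lemma 3.4.* Regard the centered coordinates of $f$ as the columns of an operator $F$ from $\mathbb R^d$ to the mean-zero subspace of $L^2(\nu)$. Then $\Sigma=F^*F$ and $\mathcal C=F^*PF$. All operators below act on this subspace.

Expanding the square gives
$$\mathcal L_{\rm VIC}=\big\|FF^*-((1-\beta)I+\beta P)\big\|_F^2+\text{const},$$
and $\mathcal L_{\rm SCL}$ is the case $\beta=1$, up to a constant. The operator $(1-\beta)I+\beta P$ is positive semidefinite. By the Eckart–Young theorem, $f$ is a minimizer exactly when $FF^*$ is a truncation of this operator to $d$ leading eigenfunctions. Both claims follow.

For Barlow Twins, $\mathcal C_{\ne}=F^*P'F$ with $P'=((k+1)P-I)/k$. Let $r$ be the smaller of $d$ and the number of positive eigenvalues of $P'$. The matrix $F^*P'F$ has at most $r$ positive eigenvalues. Hence the minimum loss is $d-r$, attained exactly when $F^*P'F$ is an orthogonal projection of rank $r$.

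Rotate the outputs so that this projection is $\operatorname{diag}(I_r,0)$. Least trace forces the last $d-r$ columns of $F$ to vanish. Let $\theta_1,\dots,\theta_r>0$ be the eigenvalues of the compression of $P'$ to the range of $F$. Then $\operatorname{tr}\Sigma=\sum_s1/\theta_s$. By interlacing and the equality case of Ky Fan's principle, this is least exactly when the range is spanned by $r$ leading eigenfunctions. Both claims follow again. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 5.1

Let $N_a$ count the occurrences of $a$ in the word, and put $\xi_a=N_a/\sqrt{w_a}$. In the orthonormal coordinates $\sqrt{w_a}h(a)$, the operator $H$ is the matrix $\mathbb E\xi\xi^\top$. Let $\Pi$ project onto its top $r$ eigenvectors. Let $\Theta$ minimize $\mathbb E|z-\Theta\xi|^2$ subject to $\Theta=\Theta\Pi$. Then
$$\mathbb E|z-\Theta\xi|^2\le e^2d,\qquad\gamma\|\Theta\|_F^2\le\mathbb E|\Theta\xi|^2\le d.\tag{3}$$

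**Concentration.** Put $\zeta^2=k\log n/(nw)$. We have $\gamma\le k$ and $\zeta^2(k/\gamma)^3\le\Delta$. In particular $\zeta\to0$, $k\zeta=o(\gamma)$, and $|\mathcal A|\le k/w\le n$ for large $n$.

Let $\hat w_a$ be the empirical mean of $N_a$, and let $H_n=\frac1n\sum_i\xi_i\xi_i^\top$. We have $0\le N_a\le k$ and $\operatorname{var}N_a\le kw_a$. We also have $|\xi|^2\le k^2/w$ and $\|\mathbb E(\xi\xi^\top)^2\|\le k^3/w$. The scalar and matrix Bernstein inequalities (Tropp, 2012) give, with high probability,
$$\max_a|\hat w_a/w_a-1|=O(\zeta),\qquad\|H_n-H\|=O\bigg(\sqrt{\frac{k^3\log n}{nw}}+\frac{k^2\log n}{nw}\bigg)=O(k\zeta).$$
Put $D=\operatorname{diag}(\sqrt{w_a/\hat w_a})$ and $\hat H=DH_nD$. Then $\|\hat H-H\|=O(k\zeta)=o(\gamma)$. By Weyl's inequality, $\hat H$ has a positive gap after its $r$-th eigenvalue. By the Davis–Kahan theorem, the corresponding projection satisfies $\|\hat\Pi-\Pi\|=O(k\zeta/\gamma)$.

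**The minimizers.** Define $(Ag)_i=\frac1{k+1}\sum_{j=0}^kg(T_jx_i)$, and give $\mathbb R^n$ the empirical inner product. Then $P=A^*A$. Each $x_i$ occurs only as its own identity view, so
$$(A^*g)(x_i)=g_i,\qquad(A^*g)(v_a)=\frac1{n\hat w_a}\sum_iN_{ia}g_i.$$
Let $\Xi$ have rows $(D\xi_i)^\top$. It follows that
$$AA^*=\frac{I+\Xi\Xi^\top/n}{k+1},\qquad\Xi^\top\Xi/n=\hat H.$$
If $\varphi$ is one of the top $r$ eigenvectors of $\hat H$, then $A^*\Xi\varphi$ is an eigenfunction of $P$. Its eigenvalue exceeds $\max\{\lambda_{d+2},1/(k+1)\}$, and it equals $\Xi\varphi$ on the data. By Lemma 3.4(b), the map $i\mapsto\Theta\hat\Pi D\xi_i$ is an affine function of $f(x_i)$ for every minimizer $f$.

**The error.** By (3),
$$\frac1n\sum_i|\Theta\hat\Pi D\xi_i-\Theta\xi_i|^2\le\|\Theta\|_F^2\,\|\hat\Pi D-\Pi\|^2\,\|H_n\|=O(d\Delta).$$
By (1) and (3), $\mathbb E|z|^4\le16K^4d^2$ and $\mathbb E|\Theta\xi|^4\le d^2k^2/(w\gamma)$. Both are $O(nd^2\Delta)$. Chebyshev's inequality therefore gives
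$$\frac1{nd}\sum_i|z_i-\Theta\xi_i|^2\le e^2+O_{\mathbb P}(\sqrt\Delta),\qquad\frac1{nd}\sum_i|z_i|^2=1+O_{\mathbb P}(\sqrt\Delta).$$
The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 4.2 (Number of Augmentations)

Let $Z\in\mathbb R^{n\times d}$ have rows $z_i^\top$, and let $\Pi_{\mathcal E}$ denote the orthogonal projection onto a subspace $\mathcal E$.

**Lemma B.1.** There is a family $\mathfrak E_k$ of at most $(9n)^{nk}$ subspaces of $\mathbb R^n$, each of dimension $d+1$ and not depending on the data or the target, such that
$$\varepsilon_k^2\ge1-\max_{\mathcal E\in\mathfrak E_k}\|\Pi_{\mathcal E}Z\|_F^2/\|Z\|_F^2.$$

*Proof.* Label $x_i$ by $i$, and give the remaining views distinct labels in $\{n+1,\dots,n(k+1)\}$. The *pattern* of the augmentations records, for each $i$, the multiset of labels of $T_1x_i,\dots,T_kx_i$. The number of patterns is at most
$$\binom{n(k+1)+k-1}{k}^n\le(e(2n+1))^{nk}\le(9n)^{nk}.$$
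As a function of the values assigned to the labels, the loss depends only on the pattern. Fix one minimizing assignment for each pattern. By Condition 3.1, it is realized by a minimizer whenever that pattern occurs. Let $\mathcal E$ be a space of dimension $d+1$ containing the constant vector and the $d$ coordinates of this assignment on the labels $1,\dots,n$. Every probe of this minimizer has its coordinates in $\mathcal E$. ∎

**Lower bound.** For fixed $\mathcal E$, the vector $Y=\Pi_{\mathcal E}Z$ lies in a space of dimension $m_0=d(d+1)$. By independence of the rows of $Z$, it satisfies the exponential moment bound of Condition 3.2. With $g$ standard Gaussian in that space,
$$\mathbb Ee^{\|Y\|_F^2/4K^2}=\mathbb Ee^{\langle g,Y\rangle/(\sqrt2K)}\le\mathbb Ee^{|g|^2/4}=2^{m_0/2}.$$
Thus $\mathbb P(\|Y\|_F^2\ge4K^2t+2K^2m_0)\le e^{-t}$. Take $t=nk\log(25n)$, and sum over $\mathcal E\in\mathfrak E_k$ and $k\ge1$. The total probability is at most $\sum_k(9/25)^{nk}\to0$.

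Moreover, $m_0=o(n)$ and $\|Z\|_F^2=(1+o_{\mathbb P}(1))nd$. Hence, with high probability and for all $k$ simultaneously,
$$1-\varepsilon_k^2\le5K^2k\log n/d.$$
This gives the lower bound.

**Upper bound.** Put $\delta=\varepsilon/10$, and use the sign code with
$$\tau=\delta/\kappa,\qquad L=\lceil\kappa^4/\delta^4\rceil+1,\qquad b=\lfloor\tfrac14\log_2n\rfloor.$$
Its length $k=LJ$ satisfies the claimed bound. Write $\alpha=\tau/\kappa$, so that $\tau^2=\delta\alpha$ and $(L-1)\alpha^2\ge\delta^{-2}$.

Since $\psi$ is odd and $G$ has independent coordinates, $s$ is uniform on $\{\pm1\}^d$. Each letter of block $j$ therefore has weight $L2^{-|B_j|}\ge n^{-1/4}$.

A function on the alphabet is a family $h=(h_j)$, with one function for each block. It decomposes into a part that is constant on each block and a part that is centered on each block. These parts are orthogonal for both $\|h\|_w^2$ and $\mathbb E(Sh)^2$. On the block-constant functions, $H$ has eigenvalue $k$ once and otherwise vanishes.

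Identify a centered $h$ with $\tilde h(s)=\sum_jh_j(s_{B_j})$. The space of these functions has the orthonormal basis $\chi_I=\prod_{l\in I}s_l$, where $I$ is a nonempty subset of one block. Put $R\tilde h=\mathbb E[\tilde h(s)\mid z]$. Conditional independence gives
$$\|h\|_w^2=L\|\tilde h\|_2^2,\qquad\mathbb E(Sh)^2=L\|\tilde h\|_2^2+L(L-1)\|R\tilde h\|_2^2.$$
Thus $H=I+(L-1)R^*R$ on the centered functions.

Define $U\chi_{\{l\}}=z_l$, and $U\chi_I=0$ for $|I|\ge2$. Since $z$ has identity covariance, $\Pi_1=U^*U$ is the rank-$d$ projection onto the linear functions.

**Claim.** $\|R-\alpha U\|\le\delta\alpha$.

To see this, let $\tilde h=\sum_Ic_I\chi_I$. By (2),
$$(R-\alpha U)\tilde h=\mathbb E\Big[\sum_lc_{\{l\}}\big(\psi(G_l)-\tau G_l\big)+\sum_{|I|\ge2}c_I\prod_{l\in I}\psi(G_l)\ \Big|\ z\Big].$$
The functions multiplying the $c_I$ are orthogonal, because they are products of centered factors over distinct sets of independent coordinates. Each has norm at most $\tau^2$, since $|\psi(g)|\le\tau|g|$ and $|\psi(g)-\tau g|\le\tau^2g^2/4$. Conditional expectation is a contraction, so the claim follows.

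Consequently $\|R^*R-\alpha^2\Pi_1\|\le3\delta\alpha^2$. So $R^*R$ has $d$ eigenvalues of at least $(1-3\delta)\alpha^2$, and the others are at most $3\delta\alpha^2$. The gap of $H$ after $r=d+1$ is therefore at least $(L-1)\alpha^2(1-6\delta)\ge1$.

Let $\Pi'$ project onto the top $d$ eigenfunctions of $R^*R$. Then
$$\alpha^2\|(I-\Pi')\Pi_1\|\le\|(I-\Pi')R^*R\|+3\delta\alpha^2\le6\delta\alpha^2.$$
For $\tilde h_l=\Pi'\chi_{\{l\}}$, this bound and the claim give $\|R\tilde h_l-\alpha z_l\|_2\le7\delta\alpha$. Separating conditional mean and variance,
$$\mathbb E\Big(z_l-\frac1{L\alpha}\sum_{t=1}^L\tilde h_l(s^t)\Big)^2\le49\delta^2+\frac1{L\alpha^2}\le50\delta^2=\frac{\varepsilon^2}2.$$
Finally, $k=O(d)$, so with $\gamma=1$ we have $\Delta=O(d^4n^{-3/4}\log n)\to0$. Proposition 5.1 gives $\varepsilon_k\le\varepsilon$ with high probability. ∎

### B.3 Proof of Theorem 4.4 (Independent Blocks)

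We first record a standard quantization bound.

**Lemma B.2.** Let $B$ be a set of $p$ coordinates, $\varepsilon_0\in(0,1)$ and $\delta\in(0,1/2]$. There is a finitely valued $y$, depending only on $z_B$ and independent randomness, such that
$$|y|\le4K^2\sqrt{p/\delta},\qquad\mathbb E|z_B-y|^2\le(\varepsilon_0^2+4\delta)p.$$
Each of its values has probability at least $\varepsilon_0^p\,(\delta/(pK))^C$.

*Proof.* A uniformly random ray from the origin passes within $\varepsilon_0$ of a given unit vector with probability at least $\varepsilon_0^{p-1}/(2p)$. Indeed, the relevant cap projects onto a $(p-1)$-dimensional ball of radius $\varepsilon_0$, and the unit $p$-ball has at most twice the volume of the unit $(p-1)$-ball.

Draw $\lceil2p\varepsilon_0^{-p}\log(1/\delta)\rceil$ independent rays. They all miss a given unit vector by more than $\varepsilon_0$ with probability at most $\delta$. By averaging, we can fix the rays so that the mean squared distance from $z_B$ to their union is at most $(\varepsilon_0^2+\delta)p$.

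Project $z_B$ onto the nearest ray and round the length down to a multiple of $\sqrt\delta$. By orthogonality, rounding adds at most $\delta$ to the squared error. Output zero if $|z_B|>\varrho:=4K^2\sqrt{p/\delta}$. By (1), this adds at most $\mathbb E|z_B|^4/\varrho^2\le\delta p$.

Finally, with probability $\delta p/(4\varrho^2)$, replace the output by a uniformly chosen possible output. This adds at most $\delta p$. Each ray contains at most $1+\varrho/\sqrt\delta$ possible outputs, which gives the probability bound. ∎

**The code.** We may assume $b\le d$. Set $k=\max\{J,2\}$ and
$$\varepsilon_0=\varepsilon\Big(1-\frac1{2d}\Big),\quad\delta=\Big(\frac\varepsilon{16d}\Big)^2,\quad\varrho=4K^2\sqrt{d/\delta},\quad\omega=\frac\delta{4\varrho^2},\quad\eta=\frac{\delta d}{16k^2\varrho^2}.$$
Apply Lemma B.2 to each block with independent randomness. The resulting $y_j$ are pairwise independent and bounded by $\varrho$. Since $\varepsilon_0^{-b}\le2\varepsilon^{-b}\le2n^{1-c}$, each value has probability at least $n^{-1+c-o(1)}$.

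Let $u_j$ consist of the standardized principal components of $y_j$ that have variance at least $\delta$. Then $|u_j|^2\le1/\omega$. Replacing the other components of $y_j$ by their means gives an affine function $y_j'$ of $u_j$. The concatenation $y'$ satisfies
$$(\mathbb E|z-y'|^2)^{1/2}\le\big(\sqrt{\varepsilon_0^2+4\delta}+\sqrt\delta\big)\sqrt d\le(\varepsilon_0+3\sqrt\delta)\sqrt d.\tag{4}$$
Use the planted block code with these choices, and write $t=k/J\in\{1,2\}$. The joint law in Definition 4.3 is nonnegative and has marginals $q_j$. Hence $w_{(j,y)}=t\,q_j(y)$.

**The gap.** As before, block-constant and centered functions are orthogonal for both quadratic forms. For centered $h$, with norms in $L^2(q_j)$, we have $\|h\|_w^2=t\sum_j\|h_j\|_2^2$ and
$$\mathbb E(Sh)^2=(1-\eta)t^2\sum_j\|h_j\|_2^2+\frac\eta J\sum_j\Big(k\|h_j\|_2^2+2\omega\,|\mathbb E\,h_ju_j|^2\Big).$$
Put $\mu=(1-\eta)t+\eta$ and $\gamma=2\eta\omega/k$. The coordinates of the $u_j$, of which there are at most $d$, have eigenvalue $\mu+\gamma$. The centered functions orthogonal to them have eigenvalue $\mu$.

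The constants have eigenvalue $k\ge\mu+\eta\ge\mu+\gamma$. A block-constant function with values $c_j$ summing to zero has $\mathbb E(Sh)^2=\eta k^2\sum_jc_j^2/J$. Its eigenvalue is therefore $\eta k\le1\le\mu$. Thus the constants and the $u_j$ span a top eigenspace of dimension at most $d+1$, with gap $\gamma$.

**The distortion.** For $l\in B_j$, let $h_l$ equal $y_l'-\mathbb Ey_l'$ on block $j$ and vanish on the other blocks. Predict $z_l$ by $\hat z_l=\mathbb Ey_l'+Sh_l/t$, which uses only the top eigenspace. In the first branch of the code, $\hat z=y'$. In the second, $|\hat z|\le3k\varrho$. The second branch therefore contributes at most $\sqrt\eta(\sqrt d+3k\varrho)\le\sqrt{\delta d}$ to the $L^2$ error. With (4), the distortion is at most
$$\varepsilon_0+4\sqrt\delta=\varepsilon\Big(1-\frac1{4d}\Big).$$
Since $k$ and $1/\gamma$ are $n^{o(1)}$, we have $\Delta\le n^{-c+o(1)}$. Hence $\sqrt\Delta=o(\varepsilon^2/d)$, and Proposition 5.1 proves the theorem. ∎

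### B.4 Proof of Theorem 4.5 (Exact Trade-off)

Fix $c\in(0,1)$, and split the coordinates into $k$ blocks of size at most $b=\lceil d/k\rceil$. Since $b\to\infty$, Theorem 4.4 applies with $\varepsilon=n^{-(1-c)/b}$. With high probability,
$$\log(1/\varepsilon_k)\ge(1-c-o(1))\,k\log n/d.$$

For the converse, fix $\mathcal E\in\mathfrak E_k$. Put $\alpha=(d+1)/n$, $m_0=\alpha nd$ and $m_1=(1-\alpha)nd$. The variables $X_0=\|\Pi_{\mathcal E}Z\|_F^2$ and $X_1=\|Z\|_F^2-X_0$ are independent chi-squared variables with $m_0$ and $m_1$ degrees of freedom. For $u\in(0,1)$ and $\theta=(1-\alpha)/(2u)$,
$$\mathbb P\Big(\frac{X_1}{X_0+X_1}\le u\Big)\le\mathbb Ee^{\theta(uX_0-(1-u)X_1)}\le\alpha^{-m_0/2}\Big(\frac u{1-\alpha}\Big)^{m_1/2}\le(en)^{m_0/2}u^{m_1/2}.$$
Here $(en)^{m_0/2}=e^{o(n)}$. Choose $u$ so that $u^{m_1/2}=(25n)^{-nk}$. Lemma B.1 and a union bound give, with high probability,
$$\log(1/\varepsilon_k)\le\frac{k\log(25n)}{(1-\alpha)d}=(1+o(1))\frac{k\log n}d.$$
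Since $c$ was arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 4.6 (One Augmentation)

We find a leading space with few sign patterns, show that it has substantial mass on the data, and deduce that it is far from the target.

Fix any $T=T_1$, and put $p=d+1$. Form the graph on $\mathcal V$ with the $n$ edges $\{x_i,Tx_i\}$, allowing loops and repetitions. The operator $Q=2P-I$ has eigenvalues $\rho_s=2\lambda_s-1$ and satisfies
$$\langle g,Qg\rangle=\frac1n\sum_ig(x_i)g(Tx_i).$$
We use the following fact twice.

(∗) *If $\mathcal V$ is partitioned into $q$ connected sets, then at most $q$ edges join different sets.*

Indeed, at least $|\mathcal V|-q\ge n-q$ edges lie inside the sets.

**Lemma B.3.** Some leading space has an orthonormal basis $f_1,\dots,f_p$ with $Qf_s=\rho_sf_s$ and the following property. There is a map $\sigma:\mathcal V\to\{\pm1\}^p$, taking at most $3p^2$ values, such that $\sigma_sf_s=|f_s|$ for all $s$.

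*Proof.* If the graph has at least $p$ components, group them into $p$ sets and use the normalized indicators. Otherwise the eigenvalue $1$ has multiplicity less than $p$, so any orthonormal eigenfunctions for $\rho_1,\dots,\rho_p$ span a leading space.

Suppose $f_1,\dots,f_{s-1}$ have been chosen. Let $g$ be a unit $\rho_s$-eigenfunction orthogonal to them. Its *domains* are the connected components of $\{g>0\}$ and of $\{g<0\}$. If there are at most $s$ domains, put $f_s=g$.

Otherwise select $s$ domains. Choose a function $\varphi$ that is constant on each of them and zero elsewhere, such that $\varphi g$ is a unit vector orthogonal to $f_1,\dots,f_{s-1}$. Since $\rho_s=\langle\varphi^2g,Qg\rangle$,
$$\rho_s-\langle\varphi g,Q(\varphi g)\rangle=\frac1{2n}\sum_i\big(\varphi(x_i)-\varphi(Tx_i)\big)^2g(x_i)g(Tx_i)\le0.$$
The inequality holds because an edge with $g(x_i)g(Tx_i)>0$ lies within one domain. By the variational principle, $\varphi g$ is a $\rho_s$-eigenfunction. Take it as $f_s$.

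In both cases, $f_s$ vanishes outside at most $s$ disjoint connected sets and does not change sign within any of them. Add one vertex from each graph component that they miss. Grow all these sets into a partition of $\mathcal V$ into at most $2p$ connected sets. We can choose $\sigma_s$ constant on each part, so by (∗) it changes along at most $2p$ edges. Deleting these edges for all $s$ leaves at most $p+2p^2\le3p^2$ components, and $\sigma$ is constant on each. ∎

**Lemma B.4.** The matrix $\Gamma_{st}=\frac1n\sum_if_s(x_i)f_t(x_i)$ satisfies $\Gamma\preceq2I$ and $\operatorname{tr}\Gamma\ge p/48$.

*Proof.* Define $\Gamma'$ in the same way with $Tx_i$ in place of $x_i$. Orthonormality in $L^2(\nu)$ means $\Gamma+\Gamma'=2I$, which gives the first claim. Let $N$ be the number of distinct points $Tx_i$. If $N\le p/2$, then $\operatorname{tr}\Gamma'\le2\operatorname{rank}\Gamma'\le p$, and so $\operatorname{tr}\Gamma\ge p$.

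Suppose $N>p/2$. For each image point choose one edge $x_i\to Tx_i$ ending there. Each chosen edge meets at most two others, so at least $N/3$ of them are pairwise disjoint. Extend these to a maximal family of $q\ge p/6$ pairwise disjoint edges, counting loops as edges. This family meets every component. It can therefore be grown into a partition into $q$ connected sets, each containing an edge.

If a part has $e_j\ge1$ internal edges and $c_j$ crossing edges, its indicator has Rayleigh quotient
$$\frac{2e_j}{2e_j+c_j}\ge\frac2{2+c_j}.$$
By (∗), $\sum_jc_j\le2q$. By convexity, these quotients average at least $1/2$. The indicators are orthogonal, so Ky Fan's principle shows that $\rho_1,\dots,\rho_q$ average at least $1/2$.

The same then holds for the first $t=\min\{q,p\}\ge p/6$ eigenvalues, so $\sum_{s\le t}\rho_s^2\ge t/4$. By Cauchy–Schwarz, $\rho_s^2\le\Gamma_{ss}\Gamma'_{ss}\le2\Gamma_{ss}$. Hence $\operatorname{tr}\Gamma\ge t/8\ge p/48$. ∎

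*Proof of Theorem 4.6.* By (1), the second and sixth empirical moment tensors of $z$ have mean squared Frobenius error $O(d^6/n)\to0$. With high probability, the empirical second-moment matrix therefore lies between $I/2$ and $2I$, and $\frac1n\sum_i(\theta^\top z_i)^6\le97K^6$ for all unit vectors $\theta$. We work on this event, which does not depend on $T$.

From now on, norms and projections refer to the empirical measure on the data. Let $\mathcal U$ be the $d$-dimensional span of the target coordinates, and put $M=4K$. Every $u\in\mathcal U$ satisfies
$$\|u\|_6\le M\|u\|_2,\qquad\|u\|_2\le M^{3/2}\|u\|_1.\tag{5}$$
The second inequality follows from the first and $\|u\|_2\le\|u\|_1^{2/5}\|u\|_6^{3/5}$.

Let $\mathcal E$ be the span of $f_1,\dots,f_p$ on the data. By Lemma 3.4(a), some minimizer has its coordinates in $\mathcal E$. Let $e$ be its error. The second-moment bounds give
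$$d-\operatorname{tr}(\Pi_{\mathcal E}\Pi_{\mathcal U})\le4de^2.$$
Write $f_s=u_s+r_s$ with $u_s=\Pi_{\mathcal U}f_s$. Since $\dim\mathcal E\le d+1$ and $\Gamma\preceq2I$,
$$\sum_s\|r_s\|_2^2\le2\operatorname{tr}\big((I-\Pi_{\mathcal U})\Pi_{\mathcal E}\big)\le2+8de^2\le p\vartheta,\qquad\vartheta:=\frac2p+8e^2.$$
Using $\|u_s\|_2\le\sqrt2$, Lemma B.4 and (5), we obtain
$$\sum_s\|u_s\|_1\ge\frac{p\,(1/48-\vartheta)}{\sqrt2\,M^{3/2}}.\tag{6}$$

On the other hand, Lemma B.3 gives the pointwise bound
$$\sum_s|u_s|\le\max_\sigma\Big|\sum_s\sigma_su_s\Big|+2\sum_s|r_s|,$$
where the maximum is over at most $3p^2$ fixed sign vectors. For each of them, $\|\sum_s\sigma_su_s\|_6\le M\sqrt{2p}$ by (5) and $\Gamma\preceq2I$. Bounding the sixth power of the maximum by the sum of sixth powers gives
$$\sum_s\|u_s\|_1\le(3p^2)^{1/6}M\sqrt{2p}+2p\sqrt\vartheta.\tag{7}$$
Together, (6) and (7) imply
$$\frac{1/48-\vartheta}{\sqrt2\,M^{3/2}}\le2Mp^{-1/6}+2\sqrt\vartheta.$$
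For $p$ large in terms of $K$, this bounds $\vartheta$ below by a positive constant depending only on $K$. Increasing $d_0(K)$ to absorb the term $2/p$ gives $e\ge c(K)$. This holds for every $T$. ∎

### B.6 Proof of Corollary 4.7

For every fixed $\varepsilon\in(0,1)$, Theorem 4.4 with $J=1$ and $b=d$ gives $\varepsilon_2\le\varepsilon$ with high probability. If $d\ge d_0(K)$ and $\varepsilon<c(K)$, Theorem 4.6 excludes $k=1$. ∎
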